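# A short proof of the symbol bound for the maximum spectral relative error, with a corrected equality case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two sequences of $d_n\times d_n$ matrices with real eigenvalues and spectral symbols $\omega_1,\omega_2$. A theorem of Bianchi bounds their maximum spectral relative error $\mathcal E$ from below by $\max\{S,\sigma\}$. Here $S=\sup|\omega_1^*/\omega_2^*-1|$ compares the monotone rearrangements, and $\sigma$ is the error on eigenvalues of fixed index. The theorem also asserts equality when the distribution functions and rearrangements are continuous and there are no outliers.

We prove the lower bound in full by a direct counting argument. The equality is false as stated. Under its hypotheses, we prove it for exactly those pairs of symbols for which it always holds, and we prove a corrected identity for all pairs. For discretized differential operators, the correction is to control all eigenvalues of index $o(d_n)$. We verify this control for one-dimensional isogeometric and three-point schemes, and for the standard difference Laplacian on a cube.

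## 1 Introduction

Let a $d_n\times d_n$ matrix $\mathcal L^{(n)}$ discretize a self-adjoint differential operator $\mathcal L$, and let $\lambda_k^{(n)}$ and $\lambda_k$ be corresponding eigenvalues. The accuracy of the scheme over its entire spectrum is measured by
$$
\mathcal E=\limsup_{n\to\infty}\ \max_k\left|\frac{\lambda_k^{(n)}}{\lambda_k}-1\right|. \tag{1.1}
$$
For many schemes, the theory of Generalized Locally Toeplitz sequences [6] gives a symbol $\omega$ describing the distribution of the rescaled discrete eigenvalues. Weyl's law gives a distribution function $\zeta$ for the exact ones. Following the necessary condition found in [2], the main result of Bianchi [1, Theorems 3.2 and 3.3] compares $\mathcal E$ with
$$
S=\sup_{\substack{0<x<1\\ \zeta^*(x)\ne0}}\left|\frac{\omega^*(x)}{\zeta^*(x)}-1\right|. \tag{1.2}
$$
It states that $\mathcal E\ge S$, with equality under three conditions: continuity of the distribution functions and rearrangements, absence of outliers, and convergence of each fixed eigenvalue. Theorem 3.2 of [1] is the version for two arbitrary matrix sequences.

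The proof in [1] rests on a discrete Weyl law, obtained from a criterion for vague convergence, the probability integral transform and Pólya's theorem. The closest alternative is the work of Bogoya, Böttcher, Grudsky and Maximenko [3, 4]; see also [5, 7]. The argument of [4] passes from test functions to distribution functions, then to quantiles, and then to uniform convergence. It controls absolute errors for symbols with bounded connected range.

We go directly from one test function to the limit of an individual eigenvalue, and then follow the index at which the error is largest. This needs neither a convergence theorem for distribution functions nor uniform convergence. Convergence of quantiles is classical [8, Lemma 21.2], and our test function is the usual one from the proof of the portmanteau theorem. The use of subsequences of indices comes from [1].

**The equality cannot be proved at its stated strength, because it is false.** Its proof in [1] interchanges two limits when $k\to\infty$ and $k=o(d_n)$. We are not aware of an earlier correction. Our results are arranged in this way.

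- Section 2 recalls the definitions. Section 3 proves the discrete Weyl law and the lower bound for arbitrary real symbols. For continuous rearrangements and no outliers, it gives an exact formula for $\mathcal E$. Theorems 3.1–3.3 correspond to the theorems with the same numbers in [1].
- Section 4 gives a Galerkin scheme that meets all the hypotheses of [1] and has $S=0$ and $\mathcal E=3$. It also shows that Theorem 3.2 covers every pair of symbols for which those hypotheses force the original equality.
- Subsection 4.3 and Appendix A check the corrected hypothesis for the schemes used in [1], except finite differences with more than three points in one dimension.

### 1.1 Notation

The parameter $n$ may be a multi-index, in which case $n\to\infty$ means that all its components diverge. A statement holds *along a sequence* if it holds along a sequence of values of $n$ tending to infinity. Limits may be infinite. Lebesgue measure is denoted by $m$.

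All matrices have real eigenvalues and size $d_n\to\infty$. From now on $\lambda_1\le\dots\le\lambda_{d_n}$, and $j$ is called the *position* of $\lambda_j$. We also use a *signed index* $k\neq0$, defined by
$$\dots\le\lambda_{[-2]}\le\lambda_{[-1]}<0\le\lambda_{[1]}\le\lambda_{[2]}\le\cdots.$$
The number of eigenvalues of $X$ in $(-\infty,t]$ is $N(X,t)$. All references to [1] concern its arXiv text.

## 2 Spectral symbol and monotone rearrangement

### 2.1 Spectral symbol

**Definition 2.1.** Let $\omega:D\to\mathbb R$ be measurable, where $D\subset\mathbb R^M$ and $0<m(D)<\infty$. We write $\{X^{(n)}\}\sim_\lambda\omega$ if
$$
\frac1{d_n}\sum_{i=1}^{d_n}F\big(\lambda_i(X^{(n)})\big)\longrightarrow\frac1{m(D)}\int_DF(\omega)\,dm\qquad\text{for all }F\in C_c(\mathbb R). \tag{2.1}
$$
An *outlier* is an eigenvalue outside the essential range $R_\omega$ of $\omega$. Absence of outliers is only required for large $n$.

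### 2.2 Monotone rearrangement

**Definition 2.2.** The distribution function and the monotone rearrangement of $\omega$ are
$$
\phi_\omega(t)=\frac{m\{\omega\le t\}}{m(D)},\qquad \omega^*(x)=\inf\{t:\phi_\omega(t)>x\}\quad(0<x<1).
$$
We extend $\omega^*$ by its limits $\omega^*(0)=\inf R_\omega$ and $\omega^*(1)=\sup R_\omega$, which may be infinite.

The function $\omega^*$ is nondecreasing and right-continuous. Since
$$x<\phi_\omega(t)\ \Longrightarrow\ \omega^*(x)\le t\ \Longrightarrow\ x\le\phi_\omega(t),$$
it has the same distribution as $\omega$. In particular, it is strictly increasing if $\phi_\omega$ is continuous. Moreover, (2.1) is the same as $\{X^{(n)}\}\sim_\lambda\omega^*$, that is,
$$
\frac1{d_n}\sum_{i=1}^{d_n}F\big(\lambda_i(X^{(n)})\big)\longrightarrow\int_0^1F(\omega^*(x))\,dx. \tag{2.2}
$$

## 3 Asymptotic spectral distribution

**Theorem 3.1 (Discrete Weyl law).** *Let $\{X^{(n)}\}\sim_\lambda\omega$. Suppose that $j=j(n)$ satisfies $j/d_n\to x\in[0,1]$ along a sequence, and write $\lambda_j=\lambda_j(X^{(n)})$.*

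*(a) Every limit point $t$ of $\lambda_j$ satisfies $\omega^*(u)\le t$ for $0<u<x$, and $t\le\omega^*(v)$ for $x<v<1$.*

*(b) We have $\lambda_j\to\omega^*(x)$ if $x\in(0,1)$ is a continuity point of $\omega^*$. The same holds if $x=0$ and eventually $\lambda_j\ge\inf R_\omega$, or if $x=1$ and eventually $\lambda_j\le\sup R_\omega$.*

*(c) At every continuity point $t$ of $\phi_\omega$, we have $N(X^{(n)},t)/d_n\to\phi_\omega(t)$.*

*Proof.* Pass to a subsequence with $\lambda_j\to t$. Suppose that $\omega^*(v)<t$ for some $v\in(x,1)$, and fix $0<\varepsilon<v-x$. Choose $F\in C_c(\mathbb R)$ with $0\le F\le1$, equal to $1$ on $[\omega^*(\varepsilon),\omega^*(v)]$ and supported in $(-\infty,t)$. Eventually $\lambda_j$ lies to the right of the support, so fewer than $j$ terms in (2.2) are nonzero. This gives the contradiction
$$
x\ \ge\ \int_0^1F(\omega^*)\ \ge\ v-\varepsilon\ >\ x .
$$
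If $t<\omega^*(u)$ for some $u\in(0,x)$, take $0<\varepsilon<x-u$, with $F$ equal to $1$ on $[\omega^*(u),\omega^*(1-\varepsilon)]$ and supported in $(t,\infty)$. The same count gives $1-x\ge1-\varepsilon-u>1-x$. This proves (a), and (b) follows by letting $u,v\to x$.

For (c), note that $N(X^{(n)},t)/d_n=m\{y\in(0,1):\lambda_{\lceil yd_n\rceil}\le t\}$. By (b), $\lambda_{\lceil yd_n\rceil}\to\omega^*(y)\neq t$ for almost every $y$, so dominated convergence applies. ∎

Only part (b) is used below.

**Remark 1.** This recovers [1, Theorem 3.1], apart from one incorrect assertion at jumps. Formula (3.5) there claims that, when $j/d_n\to x\in(0,1)$ from below, the largest point of $R_\omega$ not exceeding $\lim\lambda_j$ is $\omega^*(x-)$. By (a), this holds for every limit point other than the upper end of a jump.

That exception occurs. Take $\omega(y)=y$ on $[0,\frac12)$ and $\omega(y)=y+1$ on $[\frac12,1]$, with $d_n=n$ and $\lambda_i=\omega(\min\{1,(i+1)/n\})$. For $j=\lceil n/2\rceil-1$ we get $\lambda_j\to\frac32\in R_\omega$, whereas $\omega^*(\frac12-)=\frac12$.

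### 3.1 Local and maximum relative errors

On $[-\infty,\infty]^2$ put $\rho(s,t)=|s/t-1|$, extended by continuity with values in $[0,\infty]$. The extension exists except at $(0,0)$ and at the four pairs with both entries infinite. We call these five pairs *indeterminate* and set $\rho=0$ there. Thus $\rho$ is lower semicontinuous everywhere, and continuous away from the indeterminate pairs.

**Definition 3.1.** Let $\{X^{(n)}\}\sim_\lambda\omega_1$ and $\{Y^{(n)}\}\sim_\lambda\omega_2$ have the same sizes. Put
$$
P_j^{(n)}=\big(\lambda_j(X^{(n)}),\lambda_j(Y^{(n)})\big),\qquad \gamma(x)=\big(\omega_1^*(x),\omega_2^*(x)\big).
$$
The local error, the maximum error and the error between the symbols are
$$
\delta_j^{(n)}=\rho(P_j^{(n)}),\qquad \mathcal E=\limsup_{n\to\infty}\max_j\delta_j^{(n)},\qquad S=\sup_{0\le x\le1}\rho(\gamma(x)).
$$
We also use two suprema of limits of $\delta^{(n)}_{j(n)}$ along sequences, with $\sup\emptyset=0$.

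- For $\sigma$, the signed index of $\lambda_{j(n)}(Y^{(n)})$ is held fixed. Following [1], we set $\sigma=0$ if $\omega_2^*$ has no zero in $[0,1]$.
- For $\sigma^*$, the pair $P^{(n)}_{j(n)}$ tends to an indeterminate pair.

The quantities $\delta_j^{(n)}$, $\mathcal E$ and $\sigma$ are those of [1]. Since $\rho$ is lower semicontinuous, and $\gamma$ is right-continuous on $[0,1)$ and left-continuous at $1$,
$$
S=\sup_{x\in G}\rho(\gamma(x))\qquad\text{for every dense set }G\subset(0,1). \tag{3.1}
$$
If $\phi_{\omega_2}$ is continuous, as assumed in [1], then $\omega_2^*$ vanishes at most once. In that case $S$ is the supremum of $|\omega_1^*/\omega_2^*-1|$ over $\{\omega_2^*\ne0\}$, as in [1].

**Theorem 3.2.** *For any two sequences as in Definition 3.1,*
$$
\mathcal E\ge\max\{S,\sigma\}. \tag{3.2}
$$
*If $\omega_1^*,\omega_2^*$ are continuous and neither sequence has outliers, then*
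$$
\mathcal E=\max\{S,\sigma^*\}. \tag{3.3}
$$
*If, in addition, $\gamma$ takes no indeterminate value or $S=\infty$, then $\mathcal E=S$, and equality holds in (3.2).*

*Proof.* Every limit of local errors is at most $\mathcal E$, so $\sigma,\sigma^*\le\mathcal E$. Let $x\in(0,1)$ be a continuity point of $\gamma$. Theorem 3.1(b) gives $P^{(n)}_{\lceil xd_n\rceil}\to\gamma(x)$, so $\rho(\gamma(x))\le\mathcal E$ by lower semicontinuity. Such points are dense, and (3.1) gives $S\le\mathcal E$.

For the upper bound, choose a sequence along which $\delta_j^{(n)}\to\mathcal E$ and $j/d_n$ converges to some $x\in[0,1]$. Theorem 3.1(b) gives $P_j^{(n)}\to\gamma(x)$. If this pair is indeterminate, then $\mathcal E\le\sigma^*$. Otherwise $\mathcal E=\rho(\gamma(x))\le S$. Together with the lower bounds, this proves the remaining assertions. ∎

### 3.2 Self-adjoint differential operators

Let $\mathcal L^{(n)}$ have $d_n^-$ negative and $d_n^+$ nonnegative eigenvalues. We compare them with the eigenvalues of $\mathcal L$ having the same signed indices. For weights $h_n>0$, put
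$$
X^{(n)}=h_n\mathcal L^{(n)},\qquad Y^{(n)}=h_n\operatorname{diag}\big(\lambda_{[k]}(\mathcal L):-d_n^-\le k\le d_n^+,\ k\ne0\big).
$$
The maximum error of this pair is (1.1). Let $\sigma_0$ be the supremum of the limits of its local errors along sequences with signed index $k=o(d_n)$.

We assume that $d_{2n}/d_n\to q$ for some $q\in(1,\infty)$. This is automatic under the convention $d_n=n_1\cdots n_d$ of [1].

**Theorem 3.3.** *Suppose that $\{X^{(n)}\}\sim_\lambda\omega$, and that $N(Y^{(n)},t)/d_n\to\zeta(t)$ for all $t$, where $\zeta$ is a continuous probability distribution function. Put $\zeta^*(x)=\inf\{t:\zeta(t)>x\}$ and define $S$ by (1.2). Then $\mathcal E\ge S$.*

*If $\omega^*,\zeta^*$ are continuous and $\{X^{(n)}\}$ has no outliers, then*
$$
\mathcal E=\max\{S,\sigma_0\}. \tag{3.4}
$$
*Under these conditions, $\mathcal E=S$ if and only if $\sigma_0\le S$.*

*Proof.* By hypothesis, (2.2) holds for $Y^{(n)}$ and $\zeta^*$ when $F$ is the indicator of an interval $(a,b]$. Uniform approximation by step functions gives $\{Y^{(n)}\}\sim_\lambda\zeta^*$. Hence $\mathcal E\ge S$ by Theorem 3.2, and $\mathcal E\ge\sigma_0$ by definition.

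For the upper bound, choose a sequence along which the local error tends to $\mathcal E$ and $k/d_n\to\kappa$. If $\kappa=0$, then $\mathcal E\le\sigma_0$, so assume $\kappa\ne0$. Continuity of $\zeta$ gives $d_n^-/d_n\to x_0:=\zeta(0)$. The corresponding positions therefore satisfy $j/d_n\to x:=x_0+\kappa$, and $\lambda_j(X^{(n)})\to\omega^*(x)$. It suffices to show that
$$
h_n\lambda_{[k]}(\mathcal L)\to\zeta^*(x)\in\mathbb R\setminus\{0\}, \tag{3.5}
$$
since then $\mathcal E=\rho(\omega^*(x),\zeta^*(x))\le S$.

For $0<x<1$, (3.5) follows from Theorem 3.1(b) and $\zeta(\zeta^*(x))=x\ne\zeta(0)$.

For $x\in\{0,1\}$ we must allow for outliers of $Y^{(n)}$, so we view the same eigenvalue of $\mathcal L$ at level $2n$. Fix $0<\theta<1$ and put $k'=\lfloor\theta k\rfloor$. The interior case gives
$$
h_n\lambda_{[k]}(\mathcal L)=h_n\lambda_{[k']}(\mathcal L)\,\frac{h_{2n}\lambda_{[k]}(\mathcal L)}{h_{2n}\lambda_{[k']}(\mathcal L)}
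\longrightarrow\zeta^*(x_0+\theta\kappa)\,\frac{\zeta^*(x_0+\kappa/q)}{\zeta^*(x_0+\theta\kappa/q)},
$$
because all three arguments lie strictly between $x_0$ and $x$. The limit is finite and nonzero, and it does not depend on $\theta$. Letting $\theta\uparrow1$ identifies it as $\zeta^*(x)$. ∎

**Remark 2.** The isogeometric experiments in [1] discard outliers. Suppose that $\phi_\omega$, $\omega^*$ and $\zeta^*$ are continuous. Then (3.4) also holds when $X^{(n)}$ has outliers, provided they are omitted from $\mathcal E$ and $\sigma_0$. The proof of the upper bound is unchanged. For the lower bound, $\omega^*(x)$ is interior to the interval $R_\omega$ when $0<x<1$, so position $\lceil xd_n\rceil$ is eventually retained.

## 4 Examples

### 4.1 A Galerkin scheme for which the original equality fails

Let $\mathcal Lu=-u''$ on $(0,1)$ with Dirichlet conditions, so that $\lambda_k(\mathcal L)=\pi^2k^2$. For $n\ge2$, put $r=\lfloor\sqrt n\rfloor$. Apply the Galerkin method on the $n$-dimensional space spanned by
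$$
\sin(\pi lx),\qquad l\in\{1,\dots,r\}\cup\{2r+1,\dots,n+r\}.
$$
Its eigenvalues are $\pi^2k^2$ for $k\le r$, and $\pi^2(k+r)^2$ for $r<k\le n$.

Take $h_n=(n+r)^{-2}$. The $k$-th eigenvalues of $X^{(n)}$ and $Y^{(n)}$ lie in $[0,\pi^2]$ and equal $\pi^2(k/n)^2+o(1)$, uniformly in $k$. Thus $\omega^*(x)=\zeta^*(x)=\pi^2x^2$, the distribution functions are continuous, and there are no outliers. Each fixed eigenvalue is eventually exact.

All hypotheses of [1, Theorems 3.2 and 3.3] hold, and both theorems predict $\mathcal E=0$. However,
$$
\mathcal E=\lim_{r\to\infty}\left[\Big(\frac{2r+1}{r+1}\Big)^2-1\right]=3 .
$$
The invalid step in [1] is the bound of $\lim_n\delta^{(n)}_{k(n)}$ by $\limsup_k\limsup_n\delta_k^{(n)}$. Here, with $k(n)=r+1$, these numbers are $3$ and $0$.

### 4.2 Sharpness of Theorem 3.2

The original equality can fail for every pair of symbols that is admitted in [1] but excluded from the last sentence of Theorem 3.2.

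**Proposition 4.1.** *Let $\omega_1,\omega_2$ have continuous distribution functions and continuous rearrangements. Suppose that $S<\infty$ and that $\gamma$ takes an indeterminate value. Then there are sequences of diagonal matrices with these symbols and no outliers for which $\sigma\le S$ and $\mathcal E=\infty$.*

*Proof.* Both rearrangements are strictly increasing. We take
$$X^{(n)}=\operatorname{diag}(\omega_1^*(u_j))_{j=1}^n,\qquad Y^{(n)}=\operatorname{diag}(\omega_2^*(v_j))_{j=1}^n.$$
The nodes will be nondecreasing in $(0,1)$, and obtained from $u_j=v_j=j/(n+1)$ by moving $o(n)$ of them. By convergence of Riemann sums, these matrices have the required symbols. They have no outliers, and $\delta_j^{(n)}\le S$ whenever $u_j=v_j$.

We may change the sign of both symbols, which replaces $\gamma(x)$ by $-\gamma(1-x)$. The matrices $Y^{(n)}$ below are invertible, so this only reverses their signed indices.

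Suppose first that $\omega_2^*(x_0)=0$. Since $S<\infty$, also $\omega_1^*(x_0)=0$. After a change of sign we may assume $x_0<1$. For large $n$, put $J=\lceil x_0(n+1)+\sqrt n\,\rceil$ and $y=J/(n+1)$. Choose $z\in(x_0,y)$ with
$$0<\omega_2^*(z)\le\omega_1^*(y)/n.$$
Move to $z$ all nodes $u_j,v_j$ in $[x_0,y)$, and also $v_J$. Then $u_j=v_j$ for $j\ne J$, while $\delta_J^{(n)}\ge n-1$. The signed index at position $J$ is at least $\sqrt n$. Hence $\sigma\le S$ and $\mathcal E=\infty$.

If $\omega_2^*$ has no zero, then $\sigma=0$, and we may assume $\gamma(1)=(\infty,\infty)$. Move $u_n$ towards $1$ until $\omega_1^*(u_n)\ge n|\omega_2^*(v_n)|$. Again $\mathcal E=\infty$. ∎

### 4.3 Isogeometric and finite difference schemes

Let $p>0$ be continuous on $[a,b]$, and let $\tau$ be an increasing $C^1$ diffeomorphism of $[a,b]$. Let $x_0,\dots,x_{n+1}$ be the uniform mesh of width $\ell=(b-a)/(n+1)$. Denote by $V_n$ the splines of fixed degree $\eta\ge1$ and class $C^{\eta-1}$ on this mesh that vanish at $a$ and $b$.

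**Proposition 4.2.** *With Dirichlet conditions, $\sigma_0=0$ for each of the following schemes:*

*(a) the isogeometric Galerkin scheme for $-(pu')'$, with trial functions $s\circ\tau^{-1}$, $s\in V_n$;*

*(b) the three-point central scheme for $-(pu')'$ on the grid $\tau(x_i)$;*

*(c) the uniform $(2d+1)$-point scheme for the negative Laplacian on $(0,1)^d$.*

The proof is in Appendix A. For these schemes, the remaining hypotheses of [1, Theorem 3.3] therefore do imply $\mathcal E=S$. We have not verified $\sigma_0=0$ for the $(2\eta+1)$-point schemes of [1] with $\eta\ge2$. For them, Theorem 3.3 reduces the equality to the condition $\sigma_0\le S$.

## 5 Conclusions

The bound $\mathcal E\ge S$ follows by counting the nonzero terms in the definition of the spectral symbol. With continuous rearrangements and no outliers, the same count gives the reverse bound, except where the quotient of the eigenvalues tends to $0/0$ or $\infty/\infty$. The symbols do not determine the error there. In the setting of Theorem 3.3, the missing information is the error on the modes of index $o(d_n)$, which convergence of each fixed eigenvalue does not supply.

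## Appendix A. Auxiliary results

This appendix is not used in Section 3. The argument for (a) is the classical Ritz projection estimate [9, Chapter 6]; see also [10]. We use one approximation result [11, Theorem 1]: the $L^2$ projection $Q$ onto maximally smooth splines of any degree $\ge0$, on a mesh of width $\ell$, satisfies
$$
\|g-Qg\|_2\le\frac{\ell}{\pi}\|g'\|_2\qquad\text{for }g\in H^1(a,b). \tag{A.1}
$$

*Proof of Proposition 4.2.* Write $\lambda_k$ and $\lambda_k^{(n)}$ for the exact and discrete eigenvalues. Constants $C$ do not depend on $k$ or $n$.

(a) After the change of variable $\tau$, the Rayleigh quotient is $A(u)/B(u)$, where
$$
A(u)=\int_a^b w\,u'^2,\qquad B(u)=\int_a^b\tau'u^2,\qquad w=\frac{p\circ\tau}{\tau'}.
$$
It is taken on $H_0^1$ for the exact problem and on $V_n$ for the discrete one. Replacing $w$ by a $C^1$ function between $w$ and $(1+\varepsilon)w$ changes every eigenvalue by a factor of at most $1+\varepsilon$. Since $\varepsilon$ is arbitrary, we may assume $w\in C^1$.

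Let $\Pi$ be the $A$-orthogonal projection onto $V_n$, and let $e=u-\Pi u$. The Dirichlet solution of $-(wz')'=\tau'e$ satisfies $\|z''\|_2\le CB(e)^{1/2}$. Take $Q$ of degree $\eta-1$ and put $s(x)=\int_a^xQz'$. Then $s\in V_n$, because $Q$ preserves the mean. By (A.1),
$$
B(e)=A(z-s,e)\le Cn^{-1}B(e)^{1/2}A(u)^{1/2}.
$$
For $u$ in the span of the first $k$ eigenfunctions, it follows that
$$
B(\Pi u)^{1/2}\ge\big(1-C\sqrt{\lambda_k}/n\big)B(u)^{1/2},\qquad A(\Pi u)\le\lambda_kB(u).
$$
If $C\sqrt{\lambda_k}<n$, then $\Pi$ is injective on this span, and the min–max principle gives
$$
1\le\lambda_k^{(n)}/\lambda_k\le\big(1-C\sqrt{\lambda_k}/n\big)^{-2}.
$$
Comparison with constant coefficients gives $\lambda_k\le Ck^2$. The ratio therefore tends to $1$ when $k=o(n)$.

(b) Put $y_i=\tau(x_i)$ and $u_0=u_{n+1}=0$. The scheme has Rayleigh quotient $A_n/B_n$, with
$$
A_n=\sum_{i=0}^n p\Big(\frac{y_i+y_{i+1}}2\Big)\frac{(u_{i+1}-u_i)^2}{y_{i+1}-y_i},\qquad
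B_n=\sum_{i=0}^n(y_{i+1}-y_i)\frac{u_i^2+u_{i+1}^2}2 .
$$
Let $u$ be piecewise linear with $u(x_i)=u_i$. On each cell,
$$\ell\,\frac{u_i^2+u_{i+1}^2}{2}=\int_{x_i}^{x_{i+1}}\Big(u^2+\frac{\ell^2}{6}u'^2\Big).$$
Uniform continuity of $p$ and $\tau'$ now gives, uniformly in $u$,
$$
A_n=(1+o(1))A(u),\qquad B_n=(1+o(1))B(u)+O(n^{-2})A(u).
$$
Let $\mu_k^{(n)}$ be the eigenvalues of scheme (a) with $\eta=1$. The max–min principle for $B_n/A_n$ yields
$$
1/\lambda_k^{(n)}=(1+o(1))/\mu_k^{(n)}+O(n^{-2}),
$$
uniformly in $k$. For $k=o(n)$, multiply by $\lambda_k=o(n^2)$ and apply (a).

(c) The exact eigenvalues are $\pi^2|l|^2$ for $l\in\{1,2,\dots\}^d$. The discrete ones are
$$
4(n+1)^2\sum_{i=1}^d\sin^2\frac{\pi l_i}{2(n+1)}\in\big[4|l|^2,\ \pi^2|l|^2\big],\qquad l\in\{1,\dots,n\}^d .
$$
Let $k=o(n^d)$. The indices in $\{1,\dots,\lceil k^{1/d}\rceil\}^d$ show that both $k$-th eigenvalues are $o(n^2)$. Hence the first $k$ eigenvalues of both problems come from a common ball of indices of radius $o(n)$. On this ball the ratio of the two expressions tends to $1$ uniformly, and so does the ratio of their $k$-th smallest values. ∎
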